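\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Learning Distributions over Arbitrarily Many\\ Quantum Measurement Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong and Aaronson asked how many copies of an unknown $d$-dimensional state are needed to learn the outcome distributions of $M$ given measurements, each with $K$ outcomes, to total variation distance $\epsilon$. Their upper and lower bounds both grow linearly in $K$. We show that this growth stops at $K=d$. For all values of the four parameters, the sample complexity is $\min\{d^2,\min\{K,d\}+\log M\}/\epsilon^2$ up to a factor $O(\log^3(\log(d)/\epsilon))$. In two settings we remove this factor. At constant accuracy, $\Theta(d)$ copies are necessary and sufficient for as many as $\exp(d/\log^2d)$ arbitrary POVMs, the same order as for one basis measurement. At any accuracy, one measurement on $N$ copies predicts each of the $M$ distributions with expected squared Hellinger error $O((\min\{K,d\}+\log M)/N)$, and both terms are necessary. In particular, the Gong--Aaronson lower bound fails for $K\gg d$. The optimal rate requires entangled measurements: for a single POVM they use $O(d/\epsilon^2)$ copies, while adaptive single-copy measurements can require $\Omega(\min\{d/\epsilon^4,d^2/\epsilon^2\})$.
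\end{abstract}

\section{Introduction}

A distribution on $d$ points can be learned to total variation distance $\epsilon$ from $\Theta(d/\epsilon^2)$ samples. Those samples then predict every experiment on the system, however many outcomes it has. The corresponding task for a $d$-dimensional quantum state $\rho$ is \textit{quantum state tomography}, and it takes $\Theta(d^2/\epsilon^2)$ copies \cite{HHJWY,OW}. Aaronson's \textit{shadow tomography} \cite{Aar} avoids this cost when the experiments are listed in advance and have two outcomes each.

Many experiments have far more outcomes. A circuit that adds ancillas to $\rho$ and measures every qubit can have a number of outcomes $K$ that is much larger than $d$. Gong and Aaronson \cite{GA} introduced the problem of learning the whole outcome distribution of each of $M$ measurements. They gave an algorithm using $\tilde O(K\log^2M\log d/\epsilon^4)$ copies and stated a lower bound of $\Omega(\min\{d^2,K+\log M\}/\epsilon^2)$.

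These bounds suggest that the cost rises with $K$ until it reaches that of full tomography. So does a parameter count, since the outcome distribution of one POVM can have $d^2-1$ free parameters. We show that the cost stops rising at $K=d$. Even exponentially many incompatible POVMs, with any number of outcomes, are about as easy to learn as one distribution on $d$ points.

\subsection{Our Results}

We study the following problem from Ref.~\cite{GA}. Throughout, $K,d\geq2$ and $0<\epsilon,\delta<1/2$, and logarithms are natural.

\begin{problem}\label{prob:main}
(Shadow Tomography of $K$-outcome Measurements) The input consists of copies of an unknown $d$-dimensional state $\rho$ and descriptions of POVMs $\cM_i=(E_{i,1},\dots,E_{i,K})$ for $i\in[M]$. Write $\bm p_i(\rho)=(\Tr(E_{i,j}\rho))_{j\in[K]}$. The task is to output distributions $\bm b_1,\dots,\bm b_M$ such that, with probability at least $1-\delta$, we have $d_{TV}(\bm p_i(\rho),\bm b_i)\leq\epsilon$ for all $i$.
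\end{problem}

Our first theorem applies to all values of the parameters.

\begin{theorem}\label{thm:all}
Problem~\ref{prob:main} can be solved with
\[
N=O\left(\frac{\min\{K,d\}+\log M}{\epsilon^2}\cdot\log^3\frac{2\log d}{\epsilon}\cdot\log\frac1\delta\right)
\]
copies of $\rho$.
\end{theorem}

For small $\epsilon$ and $\delta=1/3$, the known lower bounds $\Omega(\min\{K,d\}/\epsilon^2)$ for classical distributions \cite{Can} and $\Omega(\min\{d^2,\log M\}/\epsilon^2)$ for two outcomes \cite{Aar} combine to give
\begin{equation}\label{eq:rate}
N=\Omega\left(\frac{\min\{d^2,\ \min\{K,d\}+\log M\}}{\epsilon^2}\right).
\end{equation}
Theorem~\ref{thm:all} and full tomography together match Eq.~\eqref{eq:rate} up to the factor $\log^3(2\log(d)/\epsilon)$. At constant accuracy and for $K\geq d$, our second theorem removes this factor for nearly exponentially many measurements.

\begin{theorem}\label{thm:linear}
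For every $K$, Problem~\ref{prob:main} can be solved with
\[
N=O\left(\frac{d+\log M\cdot\log^2d}{\epsilon^4}\cdot\log\frac1\delta\right)
\]
copies of $\rho$. Hence, for small constants $\epsilon$ and $\delta$, the sample complexity is $\Theta(d)$ whenever $K\geq d$ and $M\leq\exp(d/\log^2d)$.
\end{theorem}

One can also charge the error to each measurement separately. This is the relevant guarantee when the copies are measured now and one member of the list is asked about later. Here we lose no logarithmic factor at any accuracy, even in the Hellinger distance $d_H$, which satisfies $d_H\geq d_{TV}$. The quantity that replaces the number of outcomes is
\[
\kappa:=\max_{i\in[M]}\sum_{j=1}^K\norm{E_{i,j}}\leq\min\{K,d\}.
\]
The inequality holds because $\norm{E_{i,j}}\leq\min\{1,\Tr E_{i,j}\}$.

\begin{theorem}\label{thm:each}
For every list $\cM_1,\dots,\cM_M$ and every $N$, there is a measurement on $N$ copies that outputs a state $\hat\rho$ such that, for every $\rho$ and every $i\in[M]$,
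\[
\E\, d_H^2\big(\bm p_i(\rho),\bm p_i(\hat\rho)\big)\leq\frac{700(\kappa+\log M)}{N}.
\]
\end{theorem}

For commuting measurements this guarantee would cost nothing in $M$, since it involves no union bound. The term $\log M$ is therefore due to incompatibility alone, and it cannot be dropped.

\begin{theorem}\label{thm:eachlower}
For all $K,d,M,N$ there is a list of measurements such that every $N$-copy strategy has, for some $\rho$ and $i$,
\[
\E\, d_H^2\big(\bm p_i(\rho),\bm b_i\big)=\Omega\left(\min\left\{1,\ \frac{\min\{K,d\}+\log\min\{M,d\}}{N}\right\}\right).
\]
\end{theorem}

Thus Theorem~\ref{thm:each} is optimal up to a constant whenever $\log M=O(\min\{K,d\}+\log d)$.

Theorem 3 of Ref.~\cite{GA} states the bound $\Omega(\min\{d^2,K+\log M\}/\epsilon^2)$ without any restriction on $K$. For $K\leq d$ it agrees with Eq.~\eqref{eq:rate}. For $M=1$ and $K=d^2$ it would give $\Omega(d^2/\epsilon^2)$, whereas $O(d/\epsilon^2)$ copies suffice by Theorem~\ref{thm:each}. The construction in Ref.~\cite{GA} uses $K$ mutually orthogonal nonzero subspaces, which do not exist when $K>d$. Growth in $K$ beyond $d$ does occur if the copies must be measured one at a time.

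\begin{theorem}\label{thm:single}
For all $K,d$ and all $\epsilon$ below an absolute constant, there is one POVM for which Problem~\ref{prob:main}, with $M=1$ and $\delta=1/3$, requires
\[
N=\Omega\left(\frac{\min\{K,\ d/\epsilon^2,\ d^2\}}{\epsilon^2}\right)
\]
copies when only adaptive single-copy measurements are allowed.
\end{theorem}

For $K\leq\min\{d/\epsilon^2,d^2\}$ this matches the cost of performing the POVM and counting its outcomes. For $K=d^2$ and $\epsilon\leq d^{-1/2}$, entangled measurements save a factor $\Omega(d)$ over every single-copy strategy.

All our upper bounds concern the number of copies. The measurements come from a minimax argument and need the list in advance. Unlike the procedure of Ref.~\cite{GA}, they are neither explicit nor online.

\subsection{Techniques}

Following Refs.~\cite{JHL,GPSTW}, we use the minimax theorem to assume that the unknown state is $\rho_X$, where $X$ is drawn from a known prior $\pi$. We then apply a rotated pretty good measurement to a random number of copies, obtaining a guess $Y$ for $X$. All three upper bounds follow from one inequality for this measurement.

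\begin{theorem}\label{thm:hidden}
Let $\pi$ be a prior on finitely many full-rank states $\rho_x$, and let $n\geq1$. There is a POVM $\mathsf G_n(\pi)$ on $2n$ copies whose outcome $Y$ on $\rho_X^{\otimes2n}$, for $X\sim\pi$, has the following properties.
\begin{itemize}
\item[(a)] The pairs $(X,Y)$ and $(Y,X)$ have the same distribution.
\item[(b)] For every list $\cM_1,\dots,\cM_M$, and every random index $J\in[M]$ that is independent of $Y$ given $X$,
\[
\E\, d_H^2\big(\bm p_J(\rho_X),\bm p_J(\rho_Y)\big)\leq\frac{200\kappa+10\log M}{n}.
\]
\end{itemize}
\end{theorem}

The difficulty is that the hidden index $J$ may depend arbitrarily on the state. To make its cost additive, we factor the measurement into two stages. The first stage guesses $J$. As $J$ has entropy at most $\log M$, this stage disturbs only $O(\log M)$ copies on average. We show that disturbing $\nu$ copies moves the empirical distribution of any POVM by $O(\nu/n)$ in squared Hellinger distance, whatever its number of outcomes. The second stage is destructive, but it reproduces the empirical distribution of the guessed POVM up to the sampling error $O(\kappa/n)$. Property (a) then exchanges the guessed index with the true one.

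To make all $M$ predictions correct together, we apply Theorem~\ref{thm:hidden} repeatedly to the current posterior. For Theorem~\ref{thm:all}, each round optimizes a Gibbs state over a region half as large as the previous one. This takes $O(\log(\log(d)/\epsilon))$ rounds, where online learning takes $O(\log(d)/\epsilon^2)$.

For Theorem~\ref{thm:linear} we can afford only a constant number of rounds of full cost. We locate the remaining error within the spectrum of the posterior mean $\tau$. If it lies among the eigenvalues above $2^s/d$, we compress the POVMs to that subspace, which reduces $\kappa$ to about $d/2^s$. The decreases of $\Tr\sqrt\tau$ and of the entropy of $\tau$ then pay for the round.

\subsection{Related Works}

\textbf{Shadow tomography of two-outcome measurements.} Chen, O'Donnell, Pelecanos and Wright \cite{COPW} improved the bounds of Refs.~\cite{Aar,BO} to $O(\log M\sqrt{\log d}/\epsilon^3)$. Jeronimo, Huang and Liu \cite{JHL}, and independently Grewal et al.~\cite{GPSTW}, obtained $O(\log^2M/\epsilon^2)$. Li \cite{Li} gave a polynomial-time algorithm with $O(\log^5M/\epsilon^2)$ copies. Applied to the $M2^K$ events formed by sets of outcomes, these results solve Problem~\ref{prob:main} with $O((K+\log M)\sqrt{\log d}/\epsilon^3)$ or $O((K+\log M)^2/\epsilon^2)$ copies. Neither bound saturates at $K=d$.

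\textbf{Pretty good measurements.} The closest work is Ref.~\cite{JHL}. The measurement $\mathsf G_n(\pi)$ is essentially the recovery measurement defined there, which specializes the universal recovery map of Junge et al.~\cite{JRSWW}. Ref.~\cite{JHL} proves property (a) and bounds the \textit{bias} of this measurement on $M$ expectation values by $O(\sqrt{\log M/n})$. Our contribution in Theorem~\ref{thm:hidden} is part (b), which bounds the realized error of a whole distribution. For $M=1$, a bound of the same order can be derived directly from the factor-two theorem of Mishra, Lami and Wilde \cite{MLW}. Our Lemma~\ref{lem:track} is a variant of that theorem and of the Araki--Yamagami inequality \cite{AY}. Lemma~\ref{lem:gentle} uses the interpolation method of Ref.~\cite{JRSWW} in vector form (see also Ref.~\cite{FHSW}). Counting disturbed copies goes back to Pickl \cite{Pic} and was brought to shadow tomography in Ref.~\cite{COPW}.

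\textbf{Classical shadows.} In this model \cite{HKP} the measurement may not depend on the list, and then $\Omega(d^{2/3})$ copies are needed even for one two-outcome measurement \cite{Sve}. Summing the second-moment bound of Pelecanos, Spilecki and Wright \cite{PSW} over the outcomes of one POVM shows that $O(d/\epsilon^2+(d/\epsilon)^{4/3})$ copies suffice to learn its distribution. This observation already conflicts with a lower bound of $d^2/\epsilon^2$, but it does not give a linear dependence on $d$.

\textbf{Optimization.} The shrinking regions in Section~\ref{sec:halving} are modeled on recursive regularization \cite{AZ}. The potential $\Tr\sqrt\tau$ has been used to remove logarithms in spectral sparsification \cite{ALO} and matrix discrepancy \cite{Kat}.

\section{Preliminaries}

\subsection{Distance Measures}

For distributions $\bm p,\bm q$, let $d_{TV}(\bm p,\bm q)=\frac12\sum_j|p_j-q_j|$ and $d_H^2(\bm p,\bm q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. The Cauchy--Schwarz inequality gives $d_{TV}\leq d_H$. We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the spectral, trace and Hilbert--Schmidt norms, and $S(\tau)=-\Tr(\tau\log\tau)$. For a vector, $\norm{\cdot}$ is the Euclidean norm. A superscript $(k)$ means that an operator acts on the $k$-th copy. Zero elements of a POVM are ignored.

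A list of measurements defines a seminorm on Hermitian matrices and a set of test operators:
\begin{align*}
\norm{\Delta}_\cM&:=\max_i\sum_j|\Tr(E_{i,j}\Delta)|,\\
\cB&:=\Big\{\sum_iw_i\sum_jc_{i,j}E_{i,j}\ :\ w_i\geq0,\ \sum_iw_i=1,\ c_{i,j}\in[-1,1]\Big\}.
\end{align*}
The set $\cB$ is compact and convex, its elements have spectral norm at most $1$, and $\norm{\Delta}_\cM=\max_{B\in\cB}\Tr(B\Delta)$. Moreover, $\max_id_{TV}(\bm p_i(\rho),\bm p_i(\tau))=\frac12\norm{\rho-\tau}_\cM$.

\subsection{Reduction to a Known Prior}

By a \textit{prior} we always mean positive probabilities $\pi_x$ on a finite set of labels $x$, each carrying a full-rank state $\rho_x$. Different labels may carry the same state. The following argument is standard \cite{HW,JHL,GPSTW}.

\begin{lemma}\label{lem:minimax}
Let $\ell_1,\dots,\ell_m$ be continuous real functions on pairs of states. Suppose that, for every prior and every index $J\in[m]$ jointly distributed with $X$, some measurement of $\rho_X^{\otimes N}$ outputs a state $\tau$ with $\E\,\ell_J(\rho_X,\tau)\leq v$. Then for every $v'>v$ there is an $N$-copy measurement whose output satisfies $\E\,\ell_i(\rho,\hat\rho)\leq v'$ for all $\rho$ and $i$.
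\end{lemma}

\begin{proof}
Take a finite $\gamma$-net of the states in trace norm, consisting of full-rank states. Rounding the output to the net changes the loss by $o(1)$ as $\gamma\to0$, by uniform continuity. POVMs indexed by the net form a compact convex set, as do distributions on pairs of a net state and an index. The expected loss is bilinear in the two. By the minimax theorem, one POVM has expected loss at most $v+o(1)$ for every such pair. Every $\rho$ is within $\gamma$ of a net state $\rho'$, and $\norm{\rho^{\otimes N}-\rho'^{\otimes N}}_1\leq N\gamma$. So the bound $v+o(1)$ holds uniformly for all $\rho$.
\end{proof}

\begin{corollary}\label{cor:reduction}
Suppose that for every prior there is an $N$-copy measurement whose output $\tau$ satisfies
\begin{equation}\label{eq:goal}
\E\min\left\{1,\frac{\norm{\rho_X-\tau}_\cM}{10\epsilon}\right\}\leq\frac15.
\end{equation}
Then Problem~\ref{prob:main} can be solved to accuracy $15\epsilon$ with $O(N\log(1/\delta))$ copies.
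\end{corollary}

\begin{proof}
Lemma~\ref{lem:minimax} with $m=1$ gives a measurement with $\Pr[\norm{\rho-\hat\rho}_\cM\geq10\epsilon]\leq1/4$ for every $\rho$. Repeat it $O(\log(1/\delta))$ times. With probability at least $1-\delta$, more than half of the outputs are within $10\epsilon$ of $\rho$. In that case some output is within $20\epsilon$ of more than half of the outputs, and any such output is within $30\epsilon$ of $\rho$. Report its outcome distributions.
\end{proof}

\section{Predicting a Hidden Measurement}

In this section we prove Theorems~\ref{thm:hidden} and~\ref{thm:each}.

\subsection{The Measurement and Its Two Stages}\label{sec:def}

The measurement $\mathsf G_n(\pi)$ draws $t$ uniformly from $\{n+1,\dots,2n\}$. It independently draws $u\in\mathbb R$ from the logistic density
\[
\beta(u)=\frac{\pi}{\cosh(2\pi u)+1},
\]
which is even and has second moment $1/12$. Put
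\[
z=\tfrac12+\ii u,\qquad\sigma_x=\pi_x\rho_x^{\otimes t},\qquad\sigma=\sum_x\sigma_x.
\]
The first $t$ copies are measured with the operators $G_y=\sigma^{-\bar z}\sigma_y\sigma^{-z}$. These are positive and sum to $\I$, because $z+\bar z=1$. Only the outcome $Y$ is recorded. We have
\[
\Pr[X=x,Y=y\mid t,u]=\Tr(\sigma_x\sigma^{-\bar z}\sigma_y\sigma^{-z}).
\]
Exchanging $x$ and $y$ has the same effect as replacing $u$ by $-u$. This proves part (a) of Theorem~\ref{thm:hidden}.

For part (b) we may assume that $J=J(X)$ is a function of the label. To see this, take the pair $(X,J)$ as a new label. This leaves $\sigma$ unchanged and splits each $G_y$ into multiples of itself, so it preserves the joint distribution of $(\rho_X,J,\rho_Y)$. We also discard indices of probability zero. For $i=J(y)$, define
\[
s_i=\sum_{x:J(x)=i}\sigma_x,\qquad\Gamma_i=s_i^{z}\sigma^{-z},\qquad W_y=\sigma_y^{1/2}s_i^{-z}.
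\]
Then $G_y=(W_y\Gamma_i)^\dagger(W_y\Gamma_i)$, and
\begin{equation}\label{eq:stages}
\sum_i\Gamma_i^\dagger\Gamma_i=\I,\qquad\Gamma_i\sigma\Gamma_i^\dagger=s_i,\qquad\sum_{y:J(y)=i}W_y^\dagger W_y=\I.
\end{equation}
The operators $\Gamma_i$ form the first stage, and the operators $W_y$ form the second.

\subsection{The First Stage Disturbs Few Copies}

Let $\tilde s_i=(\Tr_ts_i)\otimes\I$ and $\tilde\sigma=(\Tr_t\sigma)\otimes\I$, where $\Tr_t$ traces out the $t$-th copy. Then $\tilde\Gamma_i=\tilde s_i^{z}\tilde\sigma^{-z}$ is the first stage for $t-1$ copies, and it acts trivially on copy $t$. Let
\[
h_t=-\sum_i\Tr(s_i\log s_i)+\Tr(\sigma\log\sigma).
\]
This is the conditional entropy of the classical variable $J$ given $t$ copies, so $0\leq h_t\leq\log M$.

\begin{lemma}\label{lem:gentle}
For each $t$,
\[
\E_u\sum_i\norm{(\Gamma_i-\tilde\Gamma_i)\sigma^{1/2}}_2^2\leq h_{t-1}-h_t.
\]
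\end{lemma}

\begin{proof}
The function
\[
g(w)=\sum_i\Tr\big(s_i^{1-w}\,\tilde s_i^{\,w}\,\tilde\sigma^{-w}\sigma^w\big)
\]
is entire and is bounded on the strip $0\leq\operatorname{Re}w\leq1/2$. It satisfies $g(0)=1$ and
\[
g'(0)=\sum_i\Tr\big(s_i(\log\tilde s_i-\log s_i)\big)+\Tr\big(\sigma(\log\sigma-\log\tilde\sigma)\big)=h_t-h_{t-1}.
\]
For imaginary $w$, the $i$-th term of $g(w)$ is the trace of $s_i$ times a unitary. Hence $1-\operatorname{Re}g\geq0$ on the left edge of the strip. On the right edge, $\bar z=1-z$ gives $g(z)=\sum_i\Tr(\sigma\Gamma_i^\dagger\tilde\Gamma_i)$. Since also $\sum_i\tilde\Gamma_i^\dagger\tilde\Gamma_i=\I$,
\[
2(1-\operatorname{Re}g(z))=\sum_i\norm{(\Gamma_i-\tilde\Gamma_i)\sigma^{1/2}}_2^2.
\]
Apply the Poisson formula for the strip to the bounded harmonic function $1-\operatorname{Re}g$, and drop the nonnegative contribution of the left edge. For $0<\theta<1$ this gives
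\[
1-\operatorname{Re}g(\theta/2)\geq\int_{\mathbb R}\frac{\sin(\pi\theta)}{\cosh(2\pi u)+\cos(\pi\theta)}\Big(1-\operatorname{Re}g(\tfrac12+\ii u)\Big)\,du.
\]
Divide by $\theta/2$ and let $\theta\to0$. The left side tends to $h_{t-1}-h_t$. By dominated convergence, the right side tends to $\int\beta(u)\cdot2(1-\operatorname{Re}g(z))\,du$.
\end{proof}

The next lemma controls the empirical distribution on a disturbed state. The disturbance term does not depend on the number of outcomes.

\begin{lemma}\label{lem:robust}
Let $\psi$ be a unit vector, and let $(E_j)_j$ be a POVM on the same space with $p_j=\bra\psi E_j\ket\psi>0$ and $\sum_j\norm{E_j}\leq\kappa$. Put $Q=\I-\ket\psi\bra\psi$ and $H_j=\big(\frac1t\sum_{k=1}^tE_j^{(k)}\big)^{1/2}$. Then every vector $\phi$ in the $t$-fold tensor product satisfies
\[
\sum_j\norm{(H_j-\sqrt{p_j})\phi}^2\leq\frac{2\kappa\norm\phi^2+5\nu}{t},\qquad\text{where }\nu=\sum_{k=1}^t\norm{Q^{(k)}\phi}^2.
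\]
\end{lemma}

\begin{proof}
Let $L_j=t^{-1/2}\sum_k\ket k\otimes(E_j^{1/2})^{(k)}$, so that $L_j^\dagger L_j=H_j^2$. The Hermitian matrix $\left(\begin{smallmatrix}0&L_j^\dagger\\L_j&0\end{smallmatrix}\right)$ has absolute value $H_j\oplus(L_jL_j^\dagger)^{1/2}$. Apply to it the scalar inequality $(|x|-\sqrt{p_j})^2\leq(x-\sqrt{p_j})^2$, and evaluate on a vector $\phi\oplus\xi_j$. For any $\xi_j$ we obtain
\begin{equation}\label{eq:dilation}
\norm{(H_j-\sqrt{p_j})\phi}^2\leq\norm{L_j\phi-\sqrt{p_j}\xi_j}^2+\norm{L_j^\dagger\xi_j-\sqrt{p_j}\phi}^2.
\end{equation}
With $P=\ket\psi\bra\psi$, choose $\xi_j=(tp_j)^{-1/2}\sum_k\ket k\otimes(E_j^{1/2}P)^{(k)}\phi$. The first terms on the right of Eq.~\eqref{eq:dilation} then sum to
\[
\frac1t\sum_{j,k}\norm{(E_j^{1/2}Q)^{(k)}\phi}^2=\frac\nu t.
\]
For the second terms, put $w_j=QE_j\psi/\sqrt{p_j}$ and $C_j=\ket{w_j}\bra\psi$. Since $E_jP=p_jP+\sqrt{p_j}C_j$,
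\begin{equation}\label{eq:second}
L_j^\dagger\xi_j-\sqrt{p_j}\phi=-\frac{\sqrt{p_j}}{t}\sum_kQ^{(k)}\phi+\frac1t\sum_kC_j^{(k)}\phi.
\end{equation}
By Cauchy--Schwarz, $\norm{\sum_kQ^{(k)}\phi}^2\leq t\nu$. The vectors $w_j$ satisfy
\[
\sum_j\norm{w_j}^2\leq\kappa,\qquad\sum_j\ket{w_j}\bra{w_j}\preceq Q.
\]
The first bound follows from $E_j^2\preceq\norm{E_j}E_j$. The second follows by summing $|\bra vE_j\ket\psi|^2/p_j\leq\bra vE_j\ket v$ over $j$, for $v$ in the range of $Q$.

Now expand $\sum_j\norm{\sum_kC_j^{(k)}\phi}^2$. The diagonal terms contribute at most $t\kappa\norm\phi^2$. For $k\neq l$, operators on copies $k$ and $l$ commute, so
\[
\sum_j\big|\langle C_j^{(k)}\phi,C_j^{(l)}\phi\rangle\big|=\sum_j\big|\langle(C_j^\dagger)^{(l)}\phi,(C_j^\dagger)^{(k)}\phi\rangle\big|\leq\frac{\norm{Q^{(l)}\phi}^2+\norm{Q^{(k)}\phi}^2}{2}.
\]
The off-diagonal terms therefore contribute at most $t\nu$. It follows that the squared norms of the vectors in Eq.~\eqref{eq:second} sum to at most $2\nu/t+2(\kappa\norm\phi^2+\nu)/t$. Adding $\nu/t$ proves the lemma.
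\end{proof}

\subsection{The Second Stage Tracks Every Good Estimator}

Suppose an observable $H$ is a good estimator of a function $f$ of the label. The next lemma says that the value $f_Y$ reported by the pretty good measurement is then close to $H$ itself.

\begin{lemma}\label{lem:track}
Let $\sigma_y\succ0$ be finitely many matrices with sum $s$, and let $W_y=\sigma_y^{1/2}s^{-1/2-\ii u}$. For every Hermitian $H$ and all real numbers $f_y$,
\[
\sum_y\norm{W_y(H-f_y)s^{1/2}}_2^2\leq49(1+|u|)^2\sum_y\Tr\big(\sigma_y(H-f_y)^2\big).
\]
\end{lemma}

\begin{proof}
Let $V=\sum_y\ket y\otimes\sigma_y^{1/2}s^{-1/2}$, which is an isometry, and let $F=\sum_yf_y\ket y\bra y\otimes\I$. Put
\[
D=FV-VH,\qquad\Xi=FVs^{1/2}-Vs^{1/2}H=Ds^{1/2}+V[H,s^{1/2}].
\]
The sum on the right side of the lemma equals $\norm\Xi_2^2$.

The matrix $A=V^\dagger D=V^\dagger FV-H$ is Hermitian and $[H,s^{1/2}]$ is anti-Hermitian. Hence $V^\dagger\Xi+\Xi^\dagger V=As^{1/2}+s^{1/2}A$. Since $\Tr(As^{1/2}As^{1/2})\geq0$,
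\[
2\norm{V^\dagger Ds^{1/2}}_2^2=2\norm{As^{1/2}}_2^2\leq\norm{As^{1/2}+s^{1/2}A}_2^2\leq4\norm{V^\dagger\Xi}_2^2.
\]
Outside the range of $V$ we have $(\I-VV^\dagger)Ds^{1/2}=(\I-VV^\dagger)\Xi$. Adding the two orthogonal parts, and then using the triangle inequality, gives
\begin{equation}\label{eq:unrotated}
\norm{Ds^{1/2}}_2\leq\sqrt2\,\norm\Xi_2,\qquad\norm{[H,s^{1/2}]}_2\leq(1+\sqrt2)\norm\Xi_2.
\end{equation}
The left side of the lemma is the squared Hilbert--Schmidt norm of
\begin{equation}\label{eq:rotated}
(FVs^{-\ii u}-Vs^{-\ii u}H)s^{1/2}=Ds^{1/2}s^{-\ii u}+V[H,s^{-\ii u}]s^{1/2}.
\end{equation}
For every real $\ell$,
\[
|1-e^{-\ii u\ell}|\leq\min\{2,|u\ell|\}\leq2(1+|u|)\frac{|\ell|}{2+|\ell|}\leq2(1+|u|)\,|1-e^{\ell/2}|.
\]
Work in an eigenbasis of $s$ with eigenvalues $\lambda_a$, and apply this to entry $(a,b)$ with $\ell=\log(\lambda_a/\lambda_b)$. It gives $\norm{[H,s^{-\ii u}]s^{1/2}}_2\leq2(1+|u|)\norm{[H,s^{1/2}]}_2$. By Eq.~\eqref{eq:unrotated}, the matrix in Eq.~\eqref{eq:rotated} has norm at most $7(1+|u|)\norm\Xi_2$.
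\end{proof}

\subsection{The Hellinger Risk}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}(b)]
By part (a), we may replace the index $J(X)$ by $J(Y)$. Fix $t$ and $u$, and put
\[
f_{i,j}(x)=\sqrt{\Tr(E_{i,j}\rho_x)},\qquad H_{i,j}=\Big(\frac1t\sum_kE_{i,j}^{(k)}\Big)^{1/2},\qquad\phi_{i,x}=\Gamma_i\sigma_x^{1/2}.
\]
For $i=J(y)$, the pair $(x,y)$ has probability $\norm{W_y\phi_{i,x}}_2^2$. Write $f_{i,j}(x)-f_{i,j}(y)$ as the difference of $H_{i,j}-f_{i,j}(y)$ and $H_{i,j}-f_{i,j}(x)$, and insert it between $W_y$ and $\phi_{i,x}$. Using Eq.~\eqref{eq:stages} to sum over $x$ in the first term and over $y$ in the second, we obtain
\begin{align*}
&\E\big[d_H^2(\bm p_{J(Y)}(\rho_X),\bm p_{J(Y)}(\rho_Y))\mid t,u\big]\leq2T_1+2T_2,\\
&T_1=\sum_{i,j}\sum_{y:J(y)=i}\norm{W_y(H_{i,j}-f_{i,j}(y))s_i^{1/2}}_2^2,\qquad
T_2=\sum_{i,x}\sum_j\norm{(H_{i,j}-f_{i,j}(x))\phi_{i,x}}_2^2.
\end{align*}

For $T_1$, the inequality $(\sqrt a-\sqrt p)^2\leq(a-p)^2/p$ and independence of the copies give
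\[
\Tr\big(\rho_y^{\otimes t}(H_{i,j}-f_{i,j}(y))^2\big)\leq\frac{\Tr(E_{i,j}^2\rho_y)}{t\Tr(E_{i,j}\rho_y)}\leq\frac{\norm{E_{i,j}}}{t}.
\]
Applying Lemma~\ref{lem:track} for each $(i,j)$ yields $T_1\leq49(1+|u|)^2\kappa/t$.

For $T_2$, regard $\phi_{i,x}$ as a vector in $(\mathbb C^{d\times d})^{\otimes t}$ with the Hilbert--Schmidt inner product. Apply Lemma~\ref{lem:robust} with the unit vector $\psi=\rho_x^{1/2}$, letting $E_{i,j}$ act by left multiplication. The last tensor factor of $\tilde\Gamma_i\sigma_x^{1/2}$ is $\psi$, so $Q^{(t)}$ annihilates this vector. Also, $\phi_{i,x}$ is invariant under permutations of the $t$ factors. Hence
\[
\nu=t\norm{Q^{(t)}\phi_{i,x}}_2^2\leq t\norm{(\Gamma_i-\tilde\Gamma_i)\sigma_x^{1/2}}_2^2.
\]
Summing over $i$ and $x$, and using $\sum_{i,x}\norm{\phi_{i,x}}_2^2=1$, gives
\[
T_2\leq\frac{2\kappa}{t}+5\sum_i\norm{(\Gamma_i-\tilde\Gamma_i)\sigma^{1/2}}_2^2.
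\]

Now average over $u$ and $t$. We have $\E(1+|u|)^2\leq(1+12^{-1/2})^2<2$, so $\E T_1\leq98\kappa/n$. The bounds of Lemma~\ref{lem:gentle} telescope in $t$, so $\E T_2\leq(2\kappa+5(h_n-h_{2n}))/n\leq(2\kappa+5\log M)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
The case $N=1$ is trivial because $d_H^2\leq2$. Otherwise take $n=\lfloor N/2\rfloor\geq N/3$ and output $\rho_Y$. Theorem~\ref{thm:hidden} verifies the hypothesis of Lemma~\ref{lem:minimax} for the losses $\ell_i(\rho,\tau)=d_H^2(\bm p_i(\rho),\bm p_i(\tau))$, with $v=600(\kappa+\log M)/N$.
\end{proof}

The next section uses Theorem~\ref{thm:hidden} in the following form.

\begin{corollary}\label{cor:test}
Let $Y$ be the outcome of $\mathsf G_n(\pi)$. For every list of measurements and every assignment $x\mapsto B_x\in\cB$,
\[
\big|\E\Tr\big(B_X(\rho_X-\rho_Y)\big)\big|\leq30\sqrt{\frac{\kappa+\log M}{n}}.
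\]
\end{corollary}

\begin{proof}
Given $X=x$, draw $J$ according to the weights $w_i$ that represent $B_x$. The left side is at most $2\,\E\,d_{TV}(\bm p_J(\rho_X),\bm p_J(\rho_Y))$. Now use $d_{TV}\leq d_H$, Jensen's inequality and Theorem~\ref{thm:hidden}.
\end{proof}

\section{Shadow Tomography of Arbitrary POVMs}

By Corollary~\ref{cor:reduction} and a rescaling of $\epsilon$, it suffices to achieve Eq.~\eqref{eq:goal} for a known prior. Both procedures below work in rounds. A round applies $\mathsf G_n(\pi)$ to fresh copies, where $\pi$ is the posterior distribution of $X$ given the earlier outcomes. Theorem~\ref{thm:hidden} and Corollary~\ref{cor:test} then hold conditionally on those outcomes.

\subsection{A Nearly Optimal Bound for All Parameters}\label{sec:halving}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For Hermitian $A$, define
\[
\Phi_x(A)=\Tr(A\rho_x)-\log\Tr e^A.
\]
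This function is concave and nonpositive, and $\Phi_x(0)=-\log d$. Set
\[
R=\left\lceil\log_2\frac{\log d}{\epsilon^2}\right\rceil,\qquad\lambda_r=2^{1-r}\,\frac{\log d}{\epsilon},\qquad\eta=\frac{\epsilon}{4R},\qquad n=\left\lceil\frac{900(\kappa+\log M)}{\eta^2}\right\rceil.
\]
Start with $A_0=0$. Round $r=1,\dots,R$ has three steps.
\begin{enumerate}
\item For each label $x$, choose $B_x\in\cB$ maximizing $\Phi_x(A_{r-1}+\lambda_rB)$.
\item Apply $\mathsf G_n(\pi)$ for the current posterior $\pi$, and obtain $Y$.
\item Set $A_r=A_{r-1}+\lambda_rB_Y$.
\end{enumerate}
The output is $\tau=e^{A_R}/\Tr e^{A_R}$. The procedure uses $2nR=O(R^3(\kappa+\log M)/\epsilon^2)$ copies.

Let $e_r=\Phi_X(A_{r-1}+\lambda_rB_X)-\Phi_X(A_r)$ be the loss from using $B_Y$ in place of $B_X$. Condition on the earlier rounds. The log-partition terms cancel in expectation, since $X$ and $Y$ have the same distribution. By the symmetry of $(X,Y)$ and Corollary~\ref{cor:test},
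\begin{equation}\label{eq:loss}
\E\,e_r=\lambda_r\E\Tr\big((B_X-B_Y)\rho_X\big)=\lambda_r\E\Tr\big(B_X(\rho_X-\rho_Y)\big)\leq\lambda_r\eta.
\end{equation}

For $\lambda\geq0$, let
\[
g_r(\lambda)=\max_{B\in\cB}\Phi_X(A_r+\lambda B)-\Phi_X(A_r).
\]
Then $g_r(0)=0$, and $g_r$ is concave because $\Phi_X$ is concave and $\cB$ is convex. Convexity of $\cB$ also gives $A_r+\lambda_{r+1}\cB\subseteq A_{r-1}+(\lambda_r+\lambda_{r+1})\cB$. Therefore
\[
g_r(\lambda_{r+1})\leq g_{r-1}(\lambda_r+\lambda_{r+1})-g_{r-1}(\lambda_r)+e_r\leq\frac{\lambda_{r+1}}{\lambda_r}\,g_{r-1}(\lambda_r)+e_r.
\]
Divide by $\lambda_{r+1}=\lambda_r/2$, take expectations and use Eq.~\eqref{eq:loss}. Since $g_0(\lambda_1)\leq\log d$, induction gives
\[
\E\,\frac{g_R(\lambda_{R+1})}{\lambda_{R+1}}\leq\frac{\log d}{\lambda_1}+2R\eta=\frac{3\epsilon}{2}.
\]

For $\norm B\leq1$, the Golden--Thompson inequality and Hoeffding's lemma give
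\[
\log\Tr e^{A_R+\lambda B}-\log\Tr e^{A_R}\leq\log\Tr(\tau e^{\lambda B})\leq\lambda\Tr(B\tau)+\lambda^2/2.
\]
Hence $g_R(\lambda)/\lambda\geq\norm{\rho_X-\tau}_\cM-\lambda/2$. As $\lambda_{R+1}\leq\epsilon$, we conclude that $\E\norm{\rho_X-\tau}_\cM\leq2\epsilon$. This implies Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Linear Sample Complexity in the Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $m$ be the least positive integer with $2^m\geq\log^2d$. For $0\leq s\leq m$, put
\[
\epsilon_s=\frac{2^{-s/8}\epsilon}{13},\qquad n_s=\left\lceil\frac{120^2\,(d2^{-s}+1+\log M)}{\epsilon_s^2}\right\rceil.
\]
Note that $\sum_s\epsilon_s\leq\epsilon$.

\medskip\noindent\textit{The procedure.} Let $\pi$ be the current posterior and $\tau=\sum_x\pi_x\rho_x$ its mean. Until the last step of the proof, all expectations are conditional on the earlier rounds. If $\E\norm{\rho_X-\tau}_\cM\leq\epsilon$, stop and output $\tau$. This condition depends only on $\pi$, so checking it uses no copies.

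Otherwise, for $1\leq s\leq m$, let $P_s$ project onto the eigenvectors of $\tau$ with eigenvalue greater than $2^s/d$. Set $P_0=\I$ and $P_{m+1}=0$. Then $\Tr P_s\leq d2^{-s}$ for every $s$. The maps
\[
\cL_s(\Delta)=P_s\Delta P_s-P_{s+1}\Delta P_{s+1},\qquad0\leq s\leq m,
\]
sum to the identity. By the triangle inequality, some $s$ satisfies
\begin{equation}\label{eq:scale}
\E\norm{\cL_s(\rho_X-\tau)}_\cM\geq\epsilon_s.
\end{equation}
Choose such an $s$, apply $\mathsf G_{n_s}(\pi)$, update the posterior and repeat.

\medskip\noindent\textit{A round moves the posterior mean.} Let $Y$ be the outcome, and let $\tau'=\E[\rho_X\mid Y]$ be the new mean, so that $\E\tau'=\tau$. Choose $B_x\in\cB$ with $\Tr(B_x\cL_s(\rho_x-\tau))=\norm{\cL_s(\rho_x-\tau)}_\cM$.

For $P\in\{P_s,P_{s+1}\}$, consider the compressed POVMs $(PE_{i,1}P,\dots,PE_{i,K}P,\I-P)$. Their parameter $\kappa$ is at most $\Tr P+1\leq d2^{-s}+1$, and $PB_xP$ is one of their test operators. The measurement $\mathsf G_{n_s}(\pi)$ does not depend on the list, so Corollary~\ref{cor:test} applies to both compressions. It gives
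\[
\big|\E\Tr\big(B_X\cL_s(\rho_X-\rho_Y)\big)\big|\leq60\sqrt{\frac{d2^{-s}+1+\log M}{n_s}}\leq\frac{\epsilon_s}{2}.
\]
Combining this with the symmetry of $(X,Y)$ and Eq.~\eqref{eq:scale},
\[
\E\norm{\cL_s(\tau'-\tau)}_1\geq\E\Tr\big(B_Y\cL_s(\rho_X-\tau)\big)=\E\Tr\big(B_X\cL_s(\rho_Y-\tau)\big)\geq\frac{\epsilon_s}{2}.
\]
Let $Q=\I-P_{s+1}$. For Hermitian $\Delta$ we have $\cL_s(\Delta)=P_s(Q\Delta+P_{s+1}\Delta Q)P_s$, and thus $\norm{\cL_s(\Delta)}_1\leq2\norm{Q\Delta}_1$. Therefore
\begin{equation}\label{eq:move}
\E\norm{Q(\tau'-\tau)}_1\geq\epsilon_s/4.
\end{equation}

\medskip\noindent\textit{Two potentials decrease.} By the quantum Pinsker inequality and Eq.~\eqref{eq:move},
\begin{equation}\label{eq:entropy}
S(\tau)-\E S(\tau')=\E\Tr\big(\tau'(\log\tau'-\log\tau)\big)\geq\tfrac12\,\E\norm{\tau'-\tau}_1^2\geq\frac{\epsilon_s^2}{32}.
\end{equation}
Now suppose $s<m$, and put $D=\sqrt{\tau'}-\sqrt\tau$. Since $Q$ commutes with $\tau$, we have $Q(\tau'-\tau)=QD\sqrt{\tau'}+\sqrt\tau\,QD$. Hence $\norm{Q(\tau'-\tau)}_1\leq2\norm{QD}_2$, and Eq.~\eqref{eq:move} gives $\E\norm{QD}_2^2\geq\epsilon_s^2/64$. The definition of $P_{s+1}$ gives $\tau^{-1/2}\succeq(d2^{-s-1})^{1/2}Q$. Expanding $D^2$ and using $\E\tau'=\tau$,
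\begin{equation}\label{eq:root}
\Tr\sqrt\tau-\E\Tr\sqrt{\tau'}=\tfrac12\,\E\Tr(\tau^{-1/2}D^2)\geq\frac{(d2^{-s-1})^{1/2}\,\epsilon_s^2}{128}.
\end{equation}
For $s=m$ the equality in Eq.~\eqref{eq:root} still holds, so its left side is nonnegative.

\medskip\noindent\textit{The decrease pays for the copies.} Define
\[
U(\tau)=\sqrt d\,\Tr\sqrt\tau+2^{m/2}(d2^{-m}+1+\log M)\,S(\tau).
\]
We have $\Tr\sqrt\tau\leq\sqrt d$, $S(\tau)\leq\log d$ and $2^{m/2}=\Theta(\log d)$. Hence
\[
0\leq U(\tau)=O\big(d+(1+\log M)\log^2d\big)=O(d+\log M\log^2d).
\]
Since $\epsilon^4=13^4\,2^{s/2}\epsilon_s^4$,
\[
\epsilon^4n_s=O\Big(d2^{-s/2}\epsilon_s^2+2^{s/2}(1+\log M)\epsilon_s^2\Big).
\]
For $s<m$, Eq.~\eqref{eq:root} bounds the first term and Eq.~\eqref{eq:entropy} bounds the second, each by a constant times the expected decrease of the corresponding part of $U$. For $s=m$, Eq.~\eqref{eq:entropy} bounds both terms. In every round, therefore,
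\[
2n_s\leq C\epsilon^{-4}\big(U(\tau)-\E U(\tau')\big)
\]
for an absolute constant $C$.

Take full expectations and sum over any finite number of rounds. The right sides telescope. By monotone convergence, the expected total number of copies is at most some $N_0=O((d+\log M\log^2d)/\epsilon^4)$ that does not depend on the prior. In particular, the procedure stops almost surely, and the stopping rule gives $\E\norm{\rho_X-\tau}_\cM\leq\epsilon$ for its output.

Finally, abort with an arbitrary output if a round would bring the total above $10N_0$ copies. By Markov's inequality this happens with probability at most $1/10$. The resulting measurement on $10N_0$ copies satisfies Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{An Exemplary Application}

Let $\rho$ be a state of $q$ qubits, and fix a finite gate set. Consider all circuits with at most $2^q/q^3$ gates that act on $\rho$ and on ancillas, and then measure every qubit. The number of outcomes can be doubly exponential in $q$. Each gate is specified by $O(q)$ bits, so $\log M=O(2^q/q^2)$. Theorem~\ref{thm:linear} gives the following.

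\begin{corollary}
For constant $\epsilon$ and $\delta$, the output distributions of all these circuits can be learned simultaneously from $O(2^q)$ copies of $\rho$.
\end{corollary}

The empty circuit alone requires $\Omega(2^q)$ copies, so all the other circuits together cost only a constant factor more. Full tomography would use $\Theta(4^q)$ copies.

\section{The Lower Bounds}

We use the following classical fact \cite{Can}. For $k\geq2$ and $\epsilon$ below an absolute constant, learning a distribution on $k$ points to total variation distance $\epsilon$ with probability $2/3$ requires $\Omega(k/\epsilon^2)$ samples. With diagonal states and a basis measurement, it applies to our problems with $k=\min\{K,d\}$. In the constructions below, unused outcomes are assigned the zero operator, unused dimensions are assigned to the last outcome, and short lists are padded by repetition.

\subsection{The Cost of Incompatibility}

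As in Ref.~\cite{CCHL}, the hard states are biased toward one hidden Pauli operator. Here, however, the learner may measure all copies jointly.

\begin{proof}[Proof of Theorem~\ref{thm:eachlower}]
The classical fact and $d_H\geq d_{TV}$ give the bound $\Omega(\min\{1,\min\{K,d\}/N\})$. It remains to prove $\Omega(\min\{1,\log(\min\{M,d\})/N\})$, and we may assume $\min\{M,d\}\geq64^2$.

Let $D\geq64$ be the largest power of two with $D^2\leq\min\{M,d\}$, and put $\gamma=\min\{1,\log(D)/(4N)\}$. Work in $\mathbb C\oplus\mathbb C^D$, and write $\hat A=0\oplus A$. For each of the $D^2-1$ nonidentity Pauli operators $P$, include the two-outcome POVM that accepts with $(\hat\I+\hat P)/2$. Consider the states
\[
\rho_{P,b}=\omega+\frac{b\gamma}{D}\hat P,\qquad\omega=(1-\gamma)\oplus\frac\gamma D\I,\qquad b=\pm1.
\]
The POVM for $P$ accepts $\rho_{P,+1}$ with probability $\gamma$ and never accepts $\rho_{P,-1}$. These two distributions have $d_H^2\geq\gamma$. Round the learner's estimate for each $P$ to the nearer one, obtaining a sign $y_P$. On input $\rho_{P,b}$, the event $y_P\neq b$ forces a squared Hellinger error of at least $\gamma/4$.

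Let $(F_y)_y$ be the POVM that produces the sign vector $y$. For uniformly random $P$ and $b$,
\[
\E[b\,y_P]=\sum_y\ \sum_{\substack{T\subseteq[N]\\|T|\text{ odd}}}\Big(\frac\gamma D\Big)^{|T|}\Tr\left[F_y\left(\frac{\sum_Py_P\hat P^{\otimes T}}{D^2-1}\otimes\omega^{\otimes T^c}\right)\right].
\]
For odd $k$, the operators $X_a^{\otimes k}$ and $Z_a^{\otimes k}$ satisfy the same relations as the single-qubit Pauli generators $X_a$ and $Z_a$. So there is a $*$-homomorphism on $\mathbb C^{D\times D}$ that sends every $P$ to $\pm P^{\otimes k}$. Such a map does not increase the spectral norm, and therefore
\[
\Big\|\sum_Py_PP^{\otimes k}\Big\|\leq\Big\|\sum_P\pm y_PP\Big\|_2=\sqrt{D(D^2-1)}.
\]
The fraction inside the trace is thus at most $\sqrt{2/D}\ \hat\I^{\otimes T}$ in the semidefinite order, for every $y$. Using $\sum_yF_y=\I$, we obtain
\[
\E[b\,y_P]\leq\sqrt{2/D}\sum_T\gamma^{|T|}\leq\sqrt{2/D}\;e^{\gamma N}\leq\sqrt2\,D^{-1/4}\leq\frac12.
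\]
Hence $\Pr[y_P\neq b]\geq1/4$, and some pair $(P,b)$ has expected error at least $\gamma/16$.
\end{proof}

\subsection{Single-copy Measurements}

The proof bounds the trace of the Fisher information, in the manner of Gill and Massar \cite{GM}.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $K\leq d$ or $d<512$, the classical fact suffices. Otherwise let $D$ be the largest power of two with $2D\leq d$, and put
\[
\alpha=800\epsilon,\qquad k=\left\lfloor\min\left\{\frac{K-1}{D},\ D,\ \frac{10^{-4}}{\alpha^2}\right\}\right\rfloor,\qquad m=\frac{kD}{2}.
\]
For small enough $\epsilon$ we have $k\geq1$, $m\geq128$ and $m=\Omega(\min\{K,d/\epsilon^2,d^2\})$.

\medskip\noindent\textit{The instance.} Take $k$ mutually unbiased bases of $\mathbb C^D$, which exist because $D$ is a prime power \cite{WF}. The POVM on $\mathbb C^D\oplus\mathbb C^D$ has the element $\frac1k\ket v\bra v\oplus0$ for each of the $kD$ basis vectors $v$, together with $0\oplus\I$. Split each basis into pairs. For each pair $a=(v,v')$, let $Z_a=\ket v\bra v-\ket{v'}\bra{v'}$. These $m$ matrices satisfy $\Tr(Z_aZ_b)=2\delta_{ab}$ and $\sum_aZ_a^2=k\I$. For a standard Gaussian vector $\theta\in\mathbb R^m$, define
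\[
A=\alpha\sum_a\theta_aZ_a,\qquad\rho_\theta=\frac{1}{2D}\Big[\big(\I+\tfrac12\sin A\big)\oplus\big(\I-\tfrac12\sin A\big)\Big].
\]
This is a state for every $\theta$, and $\rho_\theta\succeq\I/(4D)$.

\medskip\noindent\textit{A learner correlates with $\theta$.} The probabilities of the two outcomes in pair $a$ differ by
\[
\frac{\Tr(Z_a\sin A)}{4kD}=\frac{\alpha}{4m}(\theta_a+r_a),\qquad\text{where }r_a=\frac{\Tr(Z_a(\sin A-A))}{2\alpha}.
\]
Wick's formula and $\Tr(Z_aZ_bZ_aZ_b)\leq\Tr(Z_a^2Z_b^2)$ give $\E\Tr A^4\leq3\alpha^4k^2D$. By Bessel's inequality and $|\sin x-x|\leq x^2/2$,
\[
\E\sum_ar_a^2\leq\frac{\E\Tr A^4}{8\alpha^2}\leq\frac34\alpha^2km\leq10^{-4}m.
\]
Thus $\E\frac1m\sum_a|r_a|\leq0.01$.

Let $\hat\theta_a$ be $4m/\alpha$ times the learner's estimate of the difference in pair $a$, and let $y_a\in\{\pm1\}$ be its sign. On the event $G$ that the learner succeeds, $\frac1m\sum_a|\hat\theta_a-\theta_a-r_a|\leq8\epsilon/\alpha=0.01$. We use $y_a\theta_a\geq|\theta_a|-2|\hat\theta_a-\theta_a|$ on $G$, and $y_a\theta_a\geq-|\theta_a|$ otherwise. The average $\mu=\frac1m\sum_a|\theta_a|$ has mean $\sqrt{2/\pi}$ and variance at most $1/m$. Since $\Pr[G]\geq2/3$,
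\begin{equation}\label{eq:corr}
\frac1m\,\E\sum_ay_a\theta_a\geq\E[\mu(2\cdot\mathbf 1_G-1)]-0.04\geq\frac13\sqrt{\frac2\pi}-\frac1{\sqrt m}-0.04\geq0.1.
\end{equation}

\medskip\noindent\textit{Each copy carries little information.} A $1$-Lipschitz function is also $1$-Lipschitz on Hermitian matrices in the Hilbert--Schmidt norm. Hence $\norm{\rho_\theta-\rho_{\theta'}}_2\leq\frac{\alpha}{2D}\norm{\theta-\theta'}$. For $F\succeq0$ we have $\norm F_2\leq\Tr F$, so $\norm{\nabla_\theta\Tr(F\rho_\theta)}\leq\frac{\alpha}{2D}\Tr F$. Every POVM $(F_o)_o$ on the $2D$-dimensional support therefore satisfies
\[
\sum_o\frac{\norm{\nabla_\theta\Tr(F_o\rho_\theta)}^2}{\Tr(F_o\rho_\theta)}\leq\frac{\alpha^2}{D}\sum_o\Tr F_o=2\alpha^2,
\]
with an integral in place of the sum if the outcomes are continuous.

Let $p_\theta$ be the likelihood of the whole transcript. The score $\nabla_\theta\log p_\theta$ is a sum of $N$ martingale differences, even when the POVMs are chosen adaptively. Hence $\E\norm{\nabla_\theta\log p_\theta}^2\leq2\alpha^2N$. Gaussian integration by parts and Cauchy--Schwarz now give
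\[
\E\sum_ay_a\theta_a=\E\langle y,\nabla_\theta\log p_\theta\rangle\leq\sqrt{2m\alpha^2N}.
\]
Together with Eq.~\eqref{eq:corr}, this gives $N\geq m/(200\alpha^2)$, which is the claimed bound.
\end{proof}

\section{Open Problems}

We have determined the sample complexity of Problem~\ref{prob:main} up to a factor $\log^3(2\log(d)/\epsilon)$, and up to a constant in the range of Theorem~\ref{thm:linear}. The following questions remain.

\textbf{The Remaining Factor.} (1) Is Eq.~\eqref{eq:rate} tight for all parameters? For $K=2$ this is the open question of whether $O(\log M/\epsilon^2)$ copies suffice for shadow tomography, which we do not settle.

(2) The case $K\geq d$ may be easier. Can the $\epsilon^{-4}$ in Theorem~\ref{thm:linear} be improved to $\epsilon^{-2}$? At constant accuracy, do $O(d+\log M)$ copies suffice for every $M$?

\textbf{Limited Entanglement.} (3) For one POVM and $\epsilon\geq d^{-1/2}$, joint measurements use $O(d/\epsilon^2)$ copies and single-copy measurements can require $\Omega(d/\epsilon^4)$. How many copies must be measured together to reach the first rate?

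\textbf{Computational Complexity.} (4) Can our bounds be attained in time polynomial in $d$, $K$, $M$ and $1/\epsilon$? Even for $M=1$, we do not know an explicit measurement that uses $O(d/\epsilon^2)$ copies at every accuracy.

\end{document}
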